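# STRICTLY CONCAVE PARAMETRIC PROGRAMMING: DEGENERACY AND THE NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

Geoffrion's Basic Parametric Procedure traces the maximizer of $\alpha f_1+(1-\alpha)f_2$, $0\le\alpha\le1$, under $m$ concave constraints in $n$ variables. His theorem shows that it is finite when the data are analytic, the feasible region is bounded, the objectives have negative definite hessians, and the binding gradients are independent. We remove the last hypothesis by adding a preliminary reduction and letting the dual variables jump. We then bound the number of times the procedure changes its set of constraints.

For the bounds, $n$ is fixed and the data are also analytic and concave everywhere and semialgebraic of bounded complexity, as concave polynomials of bounded degree are. The number of changes is then $O(m^{n-1}\log^* m)$, however degenerate the problem. It is also $O(m^{\lfloor (n+r)/2\rfloor})$ if the binding gradients are independent and the constraints span a space of fixed dimension $r$ modulo affine functions. For $n\ge2$, quadratic examples attain the second bound for every $r\le n-1$, so the exponent $n-1$ is exact. Non-polynomial examples show that the first bound cannot be lowered to $O(m^{n-1})$.

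## 1. Introduction

The subject of this paper is the family of programs

$$(P\alpha)\qquad \text{Maximize}_x\ \ \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g(x)\ge0,$$

where $0\le\alpha\le1$, $x\in E^n$, and $f_1,f_2$ and $g=(g_1,\dots,g_m)$ are concave. Its solutions form the efficient set of a problem with two criteria. A special case is the point of a convex set nearest to a point that moves along a segment.

Geoffrion [7] solves $(P\alpha)$ by following the Lagrange equations of a set of constraints, and changing the set when it ceases to be valid. His Basic Theorem states that this procedure is well-defined, exact and finite. It assumes independent binding gradients along the whole path, and gives no estimate of the number of changes.

Later work on dependent gradients has taken several forms. Jongen, Jonker and Twilt [9] classify the singularities of generic one-parameter families. Kungurtsev and Jäschke [11] give an approximate path-following method for bounded but non-unique dual variables. We borrow from them the device of letting these variables jump. A recent tracking analysis [10] takes finiteness of the changes as a hypothesis. For analytic data, finiteness by itself is a routine consequence of subanalytic geometry [5], and we claim no novelty for that principle. Our main concern is the count.

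For linear constraints the count is well understood. It can be exponential in $n$ [6, 8, 14]. For parametric linear programs in fixed dimension its order is $m^{\lfloor n/2\rfloor}$, by the upper bound theorem [13] and the examples of Amenta and Ziegler [2].

For nonlinear constraints, the closest upper bound known to us is indirect. Sharir [17] bounds by $O(m^{n-1+\epsilon})$ the number of faces of an envelope of $m$ algebraic surfaces in general position in $E^n$. We know of no lower bound for the path beyond the polyhedral one. We close the gap between the exponents $\lfloor n/2\rfloor$ and $n-1$. Under the assumptions of section 2.1, each independent nonlinear term in the constraints adds one half to the worst-case exponent, subject to rounding down, until $n-1$ is reached.

Subsection 1.1 fixes notation and states the outside results we use. Section 2 presents the procedure and proves the upper bounds. Section 3 constructs the examples.

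### 1.1 Preliminaries

Put $f(x;\alpha)=\alpha f_1(x)+(1-\alpha)f_2(x)$, $M=\{1,\dots,m\}$ and $X=\{x:g(x)\ge0\}$. As in [7], the Kuhn-Tucker conditions are written relative to a set $S\subset M$:

$$\begin{array}{ll}
\text{(KT-1)}&\nabla_x f(x;\alpha)+\sum_i u_i\nabla g_i(x)=0\\
\text{(KT-2)}&g_i(x)=0,\ i\in S;\qquad u_i=0,\ i\in M-S\\
\text{(KT-3)}&g_i(x)\ge0,\ i\in M-S\\
\text{(KT-4)}&u_i\ge0,\ i\in S.
\end{array}$$

The equations (KT-1) and (KT-2) are denoted by $(=S)\alpha$. For a differentiable concave program, solvability of the four conditions for some $S$ is sufficient for the optimality of $x$. It is necessary if some point satisfies all constraints strictly, which is Slater's condition [15].

The set $S$ is *valid* at $\alpha$ if the four conditions have a solution. It is *regular* at $\alpha$ if, in addition, the gradients $\nabla g_i(x)$, $i\in S$, are independent at that solution. Let $V_S$ be the set of $\alpha\in[0,1]$ at which $S$ is regular. Only boundary points of $V_S$ lying in $(0,1)$ will be counted.

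A set has *complexity* at most $d$ if it is a Boolean combination of at most $d$ sign conditions on polynomials of degree at most $d$. The complexity of a function is that of its graph. We write $\log^*$ for the iterated logarithm and $a(\cdot)$ for the inverse Ackermann function.

Besides Sard's theorem, we use five known results.

(A) *Curve selection* [12]. Let $Z$ be defined near $z_0$ by finitely many analytic equations and inequalities, with $z_0$ in the closure of $Z$. Then there is an arc $\gamma(t)$, analytic near $t=0$, with $\gamma(0)=z_0$ and $\gamma(t)\in Z$ for small $t>0$.

(B) *Uniform finiteness* [4, 5]. A set defined by a first-order formula of bounded length from sets of bounded complexity, in a bounded number of variables, has bounded complexity. A subset of the line of bounded complexity has a bounded number of components. A function of one variable of bounded complexity is analytic on its domain except at a bounded number of points.

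(C) *Davenport-Schinzel sequences* [18, 19]. Let $\lambda_s(K)$ be the greatest length of a sequence on $K$ symbols with no equal neighbors and no alternating subsequence of length $s+2$. For fixed $s$, $\lambda_s(K)=O(K\log^*K)$.

(D) *Upper bound theorem* [13]. For fixed $D$, a polytope defined by $m$ inequalities in $E^D$ has $O(m^{\lfloor D/2\rfloor})$ faces.

(E) *Envelopes of segments* [20]. There are $K$ non-overlapping segments in the plane whose upper envelope passes from one segment to another $\Omega(Ka(K))$ times.

## 2. An Extended Parametric Procedure

### 2.1 Assumptions

The first four conditions are those of [7]. Conditions 1 through 3 are in force throughout section 2, and the others only where they are named.

*Condition 1:* All the functions are analytic on an open set containing $X$, and the $g_i$ are concave on $E^n$.

*Condition 2:* $X$ is non-empty and bounded.

*Condition 3:* $\nabla^2f_1$ and $\nabla^2f_2$ are negative definite on $X$.

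*Condition 4:* At each optimal solution of $(P\alpha)$, $0\le\alpha\le1$, the gradients of the binding constraints are independent.

*Condition 5:* All the functions are analytic and concave on $E^n$ and have complexity at most $d$.

By Conditions 1 through 3, $X$ is compact and convex, and $(P\alpha)$ has a unique optimal solution $x^*(\alpha)$. Compactness and uniqueness make $x^*$ continuous. We put $B\alpha=\{i:g_i(x^*(\alpha))=0\}$.

Concave polynomials of degree at most $d$ satisfy Condition 5. The *rank* of the constraints is the dimension of the linear span of $g_1,\dots,g_m$ modulo affine functions. It is $0$ for linear constraints and at most $1$ for Euclidean balls. For quadratic constraints it is the dimension of the span of the hessians.

Without Condition 4 the dual variables may be forced to jump. Take
$$g_1=x_2-x_1^2-x_1^4,\qquad g_2=g_1-x_1^3,\qquad g_3=1-x_2,$$
and let $f_1,f_2$ be minus the squared distances from $(1,-1)$ and $(-1,-1)$. Just below $\alpha=1/2$ only $g_1$ binds, and just above it only $g_2$. The dual vector jumps from $(2,0,0)$ to $(0,2,0)$. The procedure of [7], which keeps this vector continuous, must therefore be modified.

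### 2.2 Statement of the Procedure

A *branch* of $S$ at $\alpha_0$ is a continuous solution $(x(\alpha),u(\alpha))$ of $(=S)\alpha$ on some interval $[\alpha_0,\alpha_0+\epsilon)$ with the following properties: $x(\alpha_0)=x^*(\alpha_0)$, $u(\alpha_0)\ge0$, and the gradients indexed by $S$ are independent for $\alpha>\alpha_0$.

*Step 0:* If $X$ is a single point, report it and stop. Otherwise restrict all functions to the affine hull of $X$, and discard the constraints that vanish identically on $X$.

*Step 1:* Find $x^*(0)$, put $\alpha'=0$, and go to Step 3.

*Step 2:* Follow the chosen branch of $S^0$ from $\alpha^0$ to $\alpha'$. Here $\alpha'$ is the largest number $b\le1$ such that the branch extends to a continuous solution on $[\alpha^0,b]$ which satisfies (KT-3) and (KT-4) there and has independent gradients on $(\alpha^0,b)$. Stop if $\alpha'=1$, and otherwise go to Step 3.

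*Step 3:* Among the sets $S\subset B\alpha'$ with at most $n$ elements, find one having a branch at $\alpha'$ that satisfies (KT-3) and (KT-4) on some interval $[\alpha',\alpha'+\epsilon]$, $\epsilon>0$. Put $S^0=S$ and $\alpha^0=\alpha'$, and go to Step 2.

Condition 4 implies Slater's condition, so under it Step 0 does nothing. The dual variables are then unique and the independence requirement is automatic, so Steps 2 and 3 become those of [7]. As in that paper, the method of solving the equations is left open. We count $N$, the number of executions of Step 3 with $\alpha'>0$.

*Theorem (Basic):* Assume Conditions 1 through 3. The following assertions hold however the sets are chosen at Step 3.

(i) Step 2 is well-defined.

(ii) The solution followed at Step 2 has $x(\alpha)=x^*(\alpha)$ on $[\alpha^0,\alpha']$.

(iii) Step 3 is well-defined, and each candidate set has at most one branch to be tested.

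(iv) $N$ is finite.

(v) Under Condition 5, $N=O(m^{n-1}\log^*m)$, with a constant depending only on $n$ and $d$.

(vi) Under Conditions 4 and 5, if the constraints have rank at most $r$, then $N=O(m^{\lfloor(n+r)/2\rfloor})$, with a constant depending only on $n$, $d$ and $r$.

### 2.3 Theoretical Development

We begin with Step 0. The idea behind it is familiar from the theory of faithfully convex constraints [3, 16].

*Theorem 1 (Reduction):* If $X$ is not a single point, Step 0 leaves the feasible region unchanged and produces a problem satisfying Slater's condition.

*Proof:* Let $Y$ be the affine hull of $X$, and let $G$ be a convex open neighborhood of $X$ on which the data are analytic. A discarded constraint vanishes on an open subset of $Y$, and hence on $G\cap Y$. The new feasible region $X'$ is therefore a convex set with $X'\cap G=X$. Thus $X$ is both open and closed in $X'$, and $X'=X$.

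A non-negative concave function on $X$ that vanishes at a relative interior point vanishes identically. Hence every retained constraint is positive on the relative interior of $X$. ∎

Step 0 preserves Conditions 1, 2, 3 and 5, and increases neither $n$ nor $m$. From now on we suppose that it has been carried out.

*Corollary 1.1:* The sets $V_S$ cover $[0,1]$. On $V_S$ the dual vector $u^S(\alpha)$ belonging to $S$ is unique, continuous and bounded.

*Proof:* Optimal dual variables exist by Slater's condition. By Carathéodory's theorem for cones, they can be chosen with independent gradients on their support. This proves the first assertion.

On $V_S$, (KT-1) is a linear system for $u^S$ with continuous data and independent columns. This gives uniqueness and continuity. Finally, if $g(\hat x)>0$, then concavity and the Kuhn-Tucker conditions give
$$\sum_i u_ig_i(\hat x)\le-\nabla_xf(x^*(\alpha);\alpha)\cdot(\hat x-x^*(\alpha)),$$
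and the right side is bounded on $[0,1]$. ∎

*Theorem 2 (One-Sided Regularity):* Suppose that points of $V_S$ approach $\alpha_0$ from the right. Then $V_S$ contains an interval $(\alpha_0,\alpha_0+\epsilon)$, and $u^S(\alpha)$ has a limit as $\alpha\downarrow\alpha_0$. The corresponding statement holds on the left.

*Proof:* By Corollary 1.1, $u^S$ converges to some $u_0$ along a sequence in $V_S$ decreasing to $\alpha_0$. Let $Z$ consist of the triples $(x,u,\alpha)$ with $\alpha_0<\alpha<1$ that satisfy (KT-1) through (KT-4) for $S$, and at which the gradients indexed by $S$ have positive Gram determinant. Each such triple has the form $(x^*(\alpha),u^S(\alpha),\alpha)$ with $\alpha\in V_S$.

Apply (A) at $(x^*(\alpha_0),u_0,\alpha_0)$. The last coordinate of the resulting arc is analytic and exceeds $\alpha_0$ for $t>0$. It is therefore strictly increasing for small $t\ge0$, and can serve as the parameter of the arc. Both assertions follow. The argument on the left is the same. ∎

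*Corollary 2.1:* Each $V_S$ has finitely many boundary points.

*Proof:* On each side of any $\alpha_0$, some open interval ending at $\alpha_0$ either lies in $V_S$ or misses it. So the boundary points have no cluster point in $[0,1]$. ∎

*Theorem 3 (Uniqueness):* Two branches of $S$ at $\alpha_0$ coincide near $\alpha_0$.

*Proof:* Let $(x,u)$ and $(\tilde x,\tilde u)$ be the branches. Since $u(\alpha_0)\ge0$, the Lagrangian $f(\cdot;\alpha)+u(\alpha)\cdot g$ has a negative definite hessian on a fixed ball about $x^*(\alpha_0)$ for all $\alpha$ near $\alpha_0$. Its unique maximizer on this ball is its stationary point $x(\alpha)$.

The Lagrangian equals $f$ at both $x(\alpha)$ and $\tilde x(\alpha)$. If these points were different, we would have $f(x(\alpha);\alpha)>f(\tilde x(\alpha);\alpha)$, and by symmetry also the reverse inequality. Hence $x=\tilde x$. Independence gives $u=\tilde u$ for $\alpha>\alpha_0$, and continuity gives it at $\alpha_0$. ∎

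The counting rests on a comparison with programs having few constraints. Assume Condition 5. For $S\subset T\subset M$, let $W(S,T)$ be the set of $\alpha\in[0,1]$ for which $(=S)\alpha$ has a solution $(x,u)$ such that

- $u\ge0$;
- the gradients indexed by $S$ are independent;
- $x$ belongs to $X_T=\{x:g_i(x)\ge0,\ i\in T\}$.

Clearly $V_S\subset W(S,T)$. By Kuhn-Tucker sufficiency, any such $x$ maximizes $f(\cdot;\alpha)$ on $X_T$. Moreover:

(1) If $\alpha\in W(S,T)$ and $x^*(\alpha)$ also maximizes $f(\cdot;\alpha)$ on $X_T$, then $\alpha\in V_S$.

Indeed, $f(\cdot;\alpha)$ is then constant on the segment from $x$ to $x^*(\alpha)$. Its hessian at $x^*(\alpha)$ is negative definite, so the two points coincide.

*Theorem 4 (Counting):* Assume Condition 5. There are constants $c$ and $s$, depending only on $n$ and $d$, such that the sets $V_T$ with $|T|\le n-1$ have at most
$$cm^{n-1}+3\lambda_{2s+2}(cm^{n-1})+2$$
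distinct boundary points in all.

*Proof:* Let $\phi(\alpha)$ be the optimal value of $(P\alpha)$. For $|T|\le n-1$ and $\alpha\in W(T,T)$, let $\phi_T(\alpha)$ be the maximum of $f(\cdot;\alpha)$ on $X_T$. Then $\phi_T\ge\phi$, and by (1) equality holds exactly on $V_T$. Being a maximum of affine functions of $\alpha$, $\phi_T$ is convex on every interval in its domain.

The graph of $\phi_T$ has a first-order definition involving at most $n+1$ of the data functions and their gradients. By (B), a bounded number of *cut points* divide $[0,1]$ into open intervals, on each of which $\phi_T$ is either undefined or analytic. Call the analytic pieces *arcs*. Taken over all $T$, there are at most $cm^{n-1}$ cut points and at most $cm^{n-1}$ arcs.

Again by (B), each set $\{\phi_T=\phi_{T'}\}$ has at most $s$ components. By analyticity, two arcs either agree throughout their common domain or meet at most $s$ times. Say that an arc is *tight* at a point if it equals $\phi$ there. We first show:

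(2) If an arc $\psi$ is tight at $b_1$ and $b_2$ but not everywhere between them, then at some point between them another arc is tight and $\psi$ is not.

By shrinking the interval we may suppose that $\psi>\phi$ on $(b_1,b_2)$. Suppose that no arc is tight there. Take any $\alpha\in(b_1,b_2)$ that is neither a cut point nor a boundary point of any $V_S$. This excludes only finitely many values.

A set $S$ regular at $\alpha$ must have $n$ elements, for otherwise an arc would be tight. Near $\alpha$, the continuous function $x^*$ then solves $n$ fixed equations with nonsingular Jacobian, so it is locally constant. By continuity $x^*$ is constant on $[b_1,b_2]$, and $\phi$ is affine there. Convexity of $\psi$ now gives $\psi\le\phi$ on this interval, a contradiction. This proves (2).

Let $\beta_1<\dots<\beta_L$ be the boundary points in question that are not cut points. At each $\beta_l$ some arc is tight, but is not tight on any whole neighborhood of $\beta_l$. Number the arcs, and label $\beta_l$ by the lowest-numbered arc that agrees with such an arc near $\beta_l$.

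Divide the $\beta_l$ into $\lfloor L/3\rfloor$ disjoint triples of consecutive points. Suppose that the three labels of a triple are the same arc $\psi$. Then $\psi$ fails to be tight at some point near the middle one. By (2) we can insert, between the outer two, a point at which another arc is tight and $\psi$ is not. Label the new point by the same lowest-number rule.

Every triple now contains a change of label. After immediate repetitions are deleted, the sequence of labels has length at least $\lfloor L/3\rfloor$.

Suppose that two labels $\psi,\chi$ alternate at $q$ points. All but the first and last of these points lie in the common domain of the two arcs. If the arcs agree on that domain, only the lower-numbered one can be a label there, so $q\le3$. Otherwise $\psi-\chi$ is alternately $\le0$ and $\ge0$ at $q-2$ points. Each of the $q-3$ closed intervals between these points contains a zero, and a zero lies in at most two of the intervals. Thus $q\le2s+3$.

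It follows that $\lfloor L/3\rfloor\le\lambda_{2s+2}(cm^{n-1})$. Adding the cut points completes the proof. ∎

*Proof (Basic Theorem):* We start with (iii). Let $\alpha'<1$. By Corollary 1.1, points of some $V_S$ approach $\alpha'$ from the right. By Theorem 2, $(x^*,u^S)$ extends continuously to $\alpha'$. It is a branch satisfying (KT-3) and (KT-4), and necessarily $S\subset B\alpha'$ and $|S|\le n$. Theorem 3 gives the uniqueness.

For (i) and (ii), write $S=S^0$ and put $\beta=\sup\{b\le1:(\alpha^0,b)\subset V_S\}$. The choice made at Step 3 ensures that $\beta>\alpha^0$. By Theorem 2, $(x^*,u^S)$ extends continuously to $[\alpha^0,\beta]$, and it satisfies all the requirements of Step 2 there. Theorem 3, applied at the points of $[\alpha^0,\beta)$, shows that the branch has no other continuous continuation on this interval.

Conversely, any $b$ admitted by Step 2 has $(\alpha^0,b)\subset V_S$, so that $b\le\beta$. Hence $\alpha'=\beta$, and (i) and (ii) follow. We have also shown:

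(3) $(\alpha^0,\alpha')\subset V_{S^0}$, and if $\alpha'<1$ then $\alpha'$ is a boundary point of $V_{S^0}$.

The successive values of $\alpha'$ increase strictly, so (iv) follows from (3) and Corollary 2.1.

For (v), by Theorem 4 and (C) it suffices to show that each $\alpha'\in(0,1)$ is a boundary point of some $V_T$ with $|T|\le n-1$. If $|S^0|\le n-1$, this is (3).

Let $|S^0|=n$. As in the proof of (2), $x^*$ equals a constant $\bar x$ on $[\alpha^0,\alpha']$, and the gradients indexed by $S^0$ form a basis at $\bar x$. Thus $(=S^0)\alpha$ has a solution $(\bar x,u(\alpha))$ for every $\alpha$, with $u$ affine, and this solution satisfies (KT-3). Since $\alpha'$ is not interior to $V_{S^0}$, some $u_i$ vanishes at $\alpha'$ without vanishing identically.

The set $T=S^0-\{i\}$ is regular at $\alpha'$. It is not regular anywhere on $(\alpha^0,\alpha')$, because there the unique expansion of $\nabla_xf(\bar x;\alpha)$ in the basis involves $\nabla g_i(\bar x)$. So $\alpha'$ is a boundary point of $V_T$.

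For (vi) we use linearization, a standard device of computational geometry [1]. There is a continuous map $\Phi:E^n\to E^r$ such that each $g_i(x)$ is an affine function of $(x,\Phi(x))$. The $m$ corresponding affine inequalities define a polyhedron in $E^{n+r}$. Intersect it with a simplex whose interior contains the image of $X$.

The set $B\alpha$ is determined by the face of this polytope whose relative interior contains the image of $x^*(\alpha)$. By (D), there are $O(m^{\lfloor(n+r)/2\rfloor})$ different sets $B\alpha$. By Condition 4, each has at most $n$ elements.

Given $\alpha'\in(0,1)$, put $T=B\alpha'$, so that $S^0\subset T$. For $\alpha$ near $\alpha'$ we have $B\alpha\subset T$, and so $x^*(\alpha)$ maximizes $f(\cdot;\alpha)$ on $X_T$. By (1), $W(S^0,T)$ and $V_{S^0}$ coincide near $\alpha'$. By (3), $\alpha'$ is then a boundary point of $W(S^0,T)$. Each such set has a bounded number of boundary points by (B), and each $T$ has at most $2^n$ subsets. This proves (vi). ∎

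## 3. Sharpness of the Bounds

### 3.1 Statement of the Lower Bounds

The examples satisfy Condition 4, so they apply equally to the original procedure of [7].

*Theorem (Sharpness):* Let $n\ge2$ and $m\ge4n-2$, and put $K=\lfloor(m-2n)/(n-1)\rfloor$.

(i) For each $r$ with $0\le r\le n-2$, there is a problem satisfying Conditions 1 through 5, with all functions of degree at most two and with $m$ constraints of rank at most $r$, for which every run of the procedure has
$$N\ge(K-1)(2K)^{\lfloor(n+r)/2\rfloor-1}.$$

(ii) There are problems with $m$ constraints, satisfying Conditions 1 through 5 with $d=4$, for which every run has $N=\Omega(m^{n-1}a(m))$ as $m\to\infty$ with $n$ fixed.

For $r=n-2$ and $r=n-1$ we have $\lfloor(n+r)/2\rfloor=n-1$. Hence, for fixed $n\ge2$, $d\ge2$ and $r\le n-1$, the worst case under Conditions 1 through 5 with rank at most $r$ has order exactly $m^{\lfloor(n+r)/2\rfloor}$.

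With no restriction on the rank, the exponent is $n-1$, but we do not determine the slowly growing factor that accompanies it. Nor do we decide whether such a factor is needed for quadratic data.

### 3.2 Theoretical Development

The plan is to make the optimal solution compute a composition of sawtooth functions. Products of this kind underlie the polyhedral examples of [2, 8], whose order of growth is recovered when $r=0$. The additional point is that one square can do the work of a variable and a whole group of linear constraints, while every constraint remains concave.

Write $x=(z_1,\dots,z_{n-1},y)$ and put $z_n=0$. For $k=1,\dots,n-1$, let a finite non-empty *group* of analytic functions $h_{kj}(z_1,\dots,z_k)$ be given, all with bounded second derivatives. Suppose that there are constants $c_k\ge0$ such that every $h_{kj}+c_kz_k^2$ is convex. Put $H_k=\max_jh_{kj}$, and define a trajectory by
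$$\bar z_1(\alpha)=\alpha,\qquad \bar z_{k+1}(\alpha)=H_k(\bar z_1(\alpha),\dots,\bar z_k(\alpha))\quad(k\le n-2).$$
We require all $\bar z_k$ to be non-negative on $[0,1]$.

For $\eta>0$ and constants $b_{kj}$ with $|b_{kj}|\le\eta$, define
$$Q=\sum_{k=1}^{n-1}\eta^{2k-1}c_kz_k^2,\qquad R=(y+1)^2+\sum_{k=2}^{n-1}\eta^{2k-2}(z_k+1)^2,$$
$$(4)\qquad f_1=-(z_1-1)^2-R,\qquad f_2=-z_1^2-R,\qquad g_{kj}=y-Q+\eta^{2k-1}(z_{k+1}-h_{kj}-b_{kj}).$$

The $g_{kj}$ are concave, and $f(x;\alpha)=-(z_1-\alpha)^2-R-\alpha(1-\alpha)$. After the coordinates are rescaled, this is a nearest-point problem.

*Theorem 5 (Simulation):* For small $\eta$, the optimal solution of the program defined by (4) satisfies $z=\bar z(\alpha)+O(\eta)$ and $y=O(\eta)$. Every optimal dual vector has a positive component in group $n-1$. These statements are uniform in $\alpha\in[0,1]$ and in the $b_{kj}$.

*Proof:* The optimal solution exists and is unique. Optimal dual variables $u_{kj}$ exist because all constraints are positive for large $y$. Put $U_k=\sum_ju_{kj}$ and $w=y-Q$.

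There is a feasible point with $z=0$ and $y=O(\eta)$. Comparing objective values with it shows that $y$ and $z_1$ are $O(1)$ at the optimum. The $y$-component of (KT-1) is
$$(5)\qquad U_1+\dots+U_{n-1}=2(y+1),$$
so all dual variables are $O(1)$.

The variable $z_k$ occurs in $h_{lj}$ only for $l\ge k$, and $\nabla h_{lj}=O(1+|z|)$. Dividing the $z_k$-component of (KT-1) by $\eta^{2k-2}$ therefore gives
$$(6)\qquad\begin{aligned}2(z_1-\alpha)&=O(\eta(1+|z|)),\\ 2(z_{k+1}+1)&=U_k/\eta+O(\eta(1+|z|))\qquad(1\le k\le n-2).\end{aligned}$$

We first show that $z=O(1)$. From (6), $|z|=O(1/\eta)$, so the error terms in (6) are $O(1)$. The constraints of the last group give
$$(7)\qquad w\ge-O(\eta^{2n-3}(1+|z|^2)).$$
Consequently $-w/\eta^{2k-1}\le O(1)$ for $k\le n-2$.

Suppose that $z_1,\dots,z_k$ are $O(1)$, with $k\le n-2$. If $U_k=0$, then $z_{k+1}=O(1)$ by (6). If $U_k>0$, some constraint of group $k$ binds, and so
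$$(8)\qquad z_{k+1}=h_{kj}+b_{kj}-w/\eta^{2k-1}\quad\text{for some }j.$$
This bounds $z_{k+1}$ above, while (6) bounds it below. By induction $z=O(1)$.

Now (6) gives $U_k=O(\eta)$ for $k\le n-2$, and (7) gives $y\ge-O(\eta)$. By (5), $U_{n-1}>0$. A constraint of the last group therefore binds, and $w=O(\eta^{2n-3})$. It follows that $y=O(\eta)$, and that $w/\eta^{2k-1}=O(\eta^2)$ for $k\le n-2$.

Finally, $z_1=\alpha+O(\eta)$ by (6). Suppose that $z_l=\bar z_l+O(\eta)$ for all $l\le k$, where $k\le n-2$. Since $H_k$ is locally Lipschitz, the constraints of group $k$ give
$$z_{k+1}\ge\bar z_{k+1}-O(\eta)\ge-O(\eta).$$
Then (6) forces $U_k>0$, and (8) gives $z_{k+1}\le\bar z_{k+1}+O(\eta)$. This completes the induction. ∎

*Corollary 5.1:* Let $\alpha_1<\dots<\alpha_q$ lie in $[0,1]$, and suppose that for each $l$ the maximum $H_{n-1}(\bar z(\alpha_l))$ is attained by a single index $j_l$. Then $\eta$, the $b_{kj}$, and any prescribed number $\ge n+1$ of further affine constraints can be chosen so that Conditions 1 through 4 hold and every run has $N\ge\#\{l<q:j_l\ne j_{l+1}\}$.

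*Proof:* Fix a small $\eta$. By Theorem 5 the optimal solutions lie in a bounded set, whatever the $b_{kj}$. Choose the further constraints to be positive on the closure of this set, with $n+1$ of them defining a simplex. They change neither the optimal solutions nor the dual variables, and they secure Condition 2. Conditions 1 and 3 are clear.

By Sard's theorem, for almost every choice of the constant terms of the constraints, $0$ is a regular value of $(g_i)_{i\in S}$ for every $S$. The permitted constant terms include an open set, so Condition 4 can be arranged.

A constraint of the last group can bind only if its index maximizes $h_{n-1,j}+b_{n-1,j}$. By Theorem 5, for small $\eta$ the only such index at $\alpha_l$ is $j_l$, and its dual variable is positive. Every set valid at $\alpha_l$ thus contains this constraint and no other member of the last group.

If $j_l\ne j_{l+1}$, no set is valid at both $\alpha_l$ and $\alpha_{l+1}$. Since the set used at Step 2 is valid on all of $[\alpha^0,\alpha']$, Step 3 must be executed strictly between these two values. ∎

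*Proof (Sharpness Theorem):* The chords and tangents of $t^2$ on the grid $0,1/K,\dots,1$ are the affine functions
$$\ell_j(t)=t^2+\Big(t-\frac{j-1}K\Big)\Big(\frac jK-t\Big)\quad(1\le j\le K),$$
$$\tau_j(t)=t^2-\Big(t-\frac jK\Big)^2\quad(0\le j\le K).$$
For $t\in[0,1]$, let $\delta(t)$ be the distance from $t$ to the grid. Then
$$\max_j\ell_j(t)=t^2+\delta(1/K-\delta),\qquad \max_j\tau_j(t)=t^2-\delta^2\ge0.$$

We assemble the groups from stages of two kinds.

A *curved stage* is a single group, $h_{kj}=4K^2(\ell_j(z_k)-z_k^2)$, with $c_k=4K^2$. It gives $\bar z_{k+1}=4K\delta(1-K\delta)$, where $\delta=\delta(\bar z_k)$.

A *flat stage* consists of two groups, $h_{kj}=\tau_j(z_k)$ and $h_{k+1,j}=2K^2(\ell_j(z_k)-z_{k+1})$, with $c_k=c_{k+1}=0$. It gives $\bar z_{k+1}\ge0$ and $\bar z_{k+2}=2K\delta(\bar z_k)$.

In either case the stage maps each of $2K$ consecutive subintervals of $[0,1]$ monotonically onto $[0,1]$.

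For (i), fill groups $1,\dots,n-2$ with $r$ curved stages and $\lfloor(n-2-r)/2\rfloor$ flat stages. If one group is left over, give it the single function $h_{k1}=z_k$, with $c_k=0$. The number of stages is $p=\lfloor(n+r)/2\rfloor-1$. Therefore $\bar z_{n-1}$ maps each of $(2K)^p$ consecutive intervals of values of $\alpha$ monotonically onto $[0,1]$.

For the last group take $h_{n-1,j}=\ell_j(z_{n-1})$, with $c_{n-1}=0$. In each of the $(2K)^p$ intervals, select the $K$ values of $\alpha$ at which $\bar z_{n-1}=(j-\tfrac12)/K$, $1\le j\le K$. At such a value, $\ell_j$ alone attains the maximum.

The groups contain at most $(n-1)(K+1)\le m-n-1$ functions. So Corollary 5.1 yields a problem with exactly $m$ constraints and $N\ge(K-1)(2K)^p$. All its functions have degree at most two, and Condition 5 holds. The nonlinear parts of its constraints are combinations of the $r$ squares used in the curved stages, so the rank is at most $r$.

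For (ii), use $n-2$ curved stages and change only the last group. Take $K$ segments as in (E), scaled so that segment $j$ is the graph of an affine function $L_j$ over $[t_j^-,t_j^+]\subset(0,1)$. There are $J=\Omega(Ka(K))$ points $t_1<\dots<t_J$, different from all the $t_j^\pm$, such that a unique segment is highest over each point and consecutive points have different highest segments. Put
$$e_j(t)=(t-t_j^-)(t-t_j^+),\qquad h_{n-1,j}(t)=L_j(t)-A\Big(e_j(t)+\sqrt{e_j(t)^2+\epsilon}\Big),$$
evaluated at $t=z_{n-1}$. These functions are analytic and have bounded second derivatives, so a suitable $c_{n-1}$ exists.

As $\epsilon\downarrow0$, $h_{n-1,j}$ tends to $L_j-2A\max(e_j,0)$. Choose $A$ large and then $\epsilon$ small. At each $t_l$ the maximum of the last group is then attained only by the index of the highest segment.

In each of the $(2K)^{n-2}$ intervals, select the values of $\alpha$ at which $\bar z_{n-1}$ equals one of the $t_l$. Corollary 5.1 gives
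$$N\ge(J-1)(2K)^{n-2}=\Omega(m^{n-1}a(m)).$$
Each constraint of the last group is a quadratic polynomial plus a multiple of $\sqrt{e_j^2+\epsilon}$. Its graph is described by one equation of degree at most four and one quadratic inequality. Hence Condition 5 holds with $d=4$. ∎
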